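# Instability under tightening of time-varying state constraints: a quasianalytic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Aubin-Frankowski (2022) asserts that, under an inward-pointing condition imposed separately at each time, a trajectory obeying time-varying state constraints is a limit of trajectories obeying tightened ones. We show that this is false as stated, and determine the Denjoy–Carleman classes of constraint functions for which it is true. For every system $x'=f(u)$, with $f$ continuous and of compact range not contained in a line, every non-quasianalytic class contains a counterexample. Conversely, under the hypotheses of that theorem, its conclusions hold if the constraint function lies in a quasianalytic class, or if the system is control-affine.

## 1. Introduction

Consider the constrained control system

$$x'(t)=f(t,x(t),u(t))\quad\text{for a.e. }t\in[0,T],\tag{1}$$

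$$x(t)\in A_{\epsilon,t}:=\{x\mid \epsilon+h(t,x)\le0\}\quad\text{for all }t\in[0,T],\tag{2}$$

with $x\in\mathbb R^N$, $u\in\mathbb R^M$ and a tightening parameter $\epsilon\in\mathbb R_+^P$. Let $(\bar x,\bar u)$ solve (1)–(2) for $\epsilon=0$, with $h(0,\bar x(0))<0$. We call $\bar x$ *stable* if, for every $\lambda>0$, there are $\epsilon>0$ and a solution $x$ of (1) with $x(0)=\bar x(0)$, $x(t)\in\operatorname{Int}A_{\epsilon,t}$ for all $t$, and $\|x-\bar x\|_\infty\le\lambda$. Convergence of interior approximation schemes rests on this property. Theorem 1 of Aubin-Frankowski (2022) asserts it under hypotheses (H-1)–(H-6) below, together with convergence of quadratic control costs under (H-7). We show how far that assertion can go: among Denjoy–Carleman classes for $h$, it holds exactly in the quasianalytic ones.

For fixed nonsmooth constraints, interior trajectories are obtained by an inward push followed by a time delay (Frankowska and Rampazzo, 2000; Bettiol et al., 2012; Bettiol and Vinter, 2018). Our positive result builds on this device. Basco (2023) gives distance estimates for Lipschitz moving constraints defined by functions that are uniformly regular in the state. The closest counterexamples are those of Bettiol et al. (2010, 2012), which also use oscillations at shrinking scales. They concern fixed constraints, and disprove either linear $W^{1,1}$ estimates or $L^\infty$ estimates for dynamics that are irregular in time. In ours the velocity set is constant, the reference trajectory is feasible and starts in the interior, and convergence itself fails.

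## 2. Main results

**Notations.** Vector inequalities are componentwise, $B$ is the closed unit ball, and $d_A$ is the distance to $A$. We set $\varrho:=\|\bar x\|_\infty$ and $A_\epsilon:=\{(t,x)\mid x\in A_{\epsilon,t}\}$. A solution of (1)–(2) is called $A_\epsilon$-feasible. Throughout, $h$ is continuous, $f$ is measurable in $t$ and continuous in $(x,u)$, and $\bar u$ is bounded.

Given $1\le\mu_1\le\mu_2\le\cdots$, put $m_n:=\mu_1\cdots\mu_n$. The *Denjoy–Carleman class* $\mathcal C\{m\}$ consists of the smooth functions whose derivatives of order $n$ are bounded by $C^{n+1}n!\,m_n$ on each compact set, for some $C$ depending on the function and the set. It contains the analytic functions and is closed under products and composition. By the Denjoy–Carleman theorem, it contains a nonzero compactly supported function if and only if $\sum 1/(n\mu_n)<\infty$. Otherwise it is called *quasianalytic*. See Bierstone and Milman (2004) for these facts.

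An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ that is first-order definable in it is a finite union of points and intervals. By Rolin et al. (2003), the restrictions to compact boxes of the functions of a quasianalytic class $\mathcal C\{m\}$ are definable in one o-minimal structure.

The hypotheses of Aubin-Frankowski (2022) are the following, all times being in $[0,T]$.

- **(H-1)** For each $\lambda>0$ there is $\epsilon>0$ such that $d_{A_{\epsilon,t}}(x)\le\lambda$ for all $t$ and $x\in A_{0,t}\cap\varrho B$.
- **(H-2)** There are $\epsilon_0,\Delta_0>0$ and a continuous $\omega$ with $\omega(0)=0$ such that $|d_{\partial A_{\epsilon,t+\delta}}(x)-d_{\partial A_{\epsilon,t}}(x)|\le\omega(\delta)$ for $\epsilon\le\epsilon_0$, $0\le\delta\le\Delta_0$ and $x\in A_{0,t}\cap2\varrho B$.
- **(H-3)** $|f(t,x,u)|\le\theta(t)(1+|x|+|u|)$, with $\theta\in L^2$.
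- **(H-4)** There are $\epsilon_0,M_u,M_v,\xi,\eta>0$ with the following property. If $\epsilon\le\epsilon_0$, $|x|\le1+2\varrho$ and $(t,x)\in A_\epsilon\cap(\partial A_\epsilon+\{0\}\times\eta B)$, then some $u\in M_uB$ gives $v=f(t,x,u)\in M_vB$ with
$$y+\delta(v+\xi B)\subset A_{\epsilon,t+\delta}\quad\text{for }0\le\delta\le\xi,\ y\in(x+\xi B)\cap A_{\epsilon,t}.$$
- **(H-5)** There are nonnegative $\gamma\in L^1$ and $\beta_u\in L^2$ such that, for $s<t$, $|x|\le1+2\varrho$ and $|u_s|\le M_u+|\bar u(s)|$, some $u_t\in u_s+\beta_u(s)B$ satisfies $|f(t,x,u_t)-f(s,x,u_s)|\le\int_s^t\gamma$.
- **(H-6)** For $|u|\le M_u+\|\bar u\|_\infty$, the map $f(t,\cdot,u)$ is $k_f(t)$-Lipschitz on $RB$, with $k_f\in L^2$. Of the explicit radius $R$, we only use that $R\ge1+\varrho$.
- **(H-7)** (H-5) holds with $\beta_u(s)$ replaced by $(t-s)^\alpha k_u(s)$, where $0<\alpha\le1$ and $k_u\in L^2$.

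**Theorem 1.** *Let $T=2$. Let $f=f(u)$ be continuous, with compact range not contained in a line, and let $\mathcal C\{m\}$ be non-quasianalytic. There are a scalar $h\in\mathcal C\{m\}$, an $A_0$-feasible trajectory $\bar x$ with constant control $\bar u$ and $h(0,\bar x(0))<0$, and $c>0$, such that:*

*(a) (H-1)–(H-7) hold, and $A_\epsilon$-feasible trajectories from $\bar x(0)$ exist for all small $\epsilon$;*

*(b) for every $\epsilon>0$, every $A_\epsilon$-feasible trajectory $x$ from $\bar x(0)$, with control $u$, satisfies*
$$|x(T)-\bar x(T)|\ge c,\qquad \|u-\bar u\|_{L^2}\ge c.$$

If the control variable is translated so that $\bar u=0$, the infimum of $\|u\|_{L^2}^2$ is $0$ for $\epsilon=0$ and at least $c^2$ for every $\epsilon>0$. So convergence of the cost fails too.

**Theorem 2.** *Assume (H-1)–(H-6) and one of the following:*

*(i) on compact boxes, $h$ is definable in an o-minimal structure, as happens when its components lie in a quasianalytic class $\mathcal C\{m\}$;*

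*(ii) $f$ is affine in $u$;*

*(iii) $f=f(u)$ has compact range contained in a line.*

*Then $\bar x$ is stable. If (H-7) also holds, the approximating controls can be chosen to converge to $\bar u$ in $L^2$.*

Together, the theorems give a classification.

**Corollary 3.** *Let $T=2$ and let $f=f(u)$ be continuous with compact range $F$. Then (H-1)–(H-6) imply stability, for all $\bar x$ and all $h$ with components in $\mathcal C\{m\}$, if and only if $F$ lies in a line or $\mathcal C\{m\}$ is quasianalytic.*

**Discussion of the assumptions.** The velocity that (H-4) supplies at time $t_0$ is only known to push the points of $A_{\epsilon,t_0}$ inward. Case 2.2 of the proof in Aubin-Frankowski (2022) applies it to points of $A_{\epsilon,s}$ with $s>t_0$. This is harmless for fixed constraints, but Theorem 1 shows that it cannot be repaired in general. Theorem 2 recovers the conclusions for control-affine systems, which were the main motivation of that paper.

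**Idea of the proof.** In Theorem 1 the constraint is a cone whose tip swings from side to side. Only a short part of the cone swings, so the boundary moves slowly and an inward velocity always exists. The reference trajectory rests at the apex. An interior trajectory has to follow the swings, and each swing pushes it irreversibly outward. The swinging part grows from length zero and carries all interior trajectories with it. In Theorem 2, o-minimality forbids infinitely many swings, while an affine system can cancel an old inward push and replace it with a current one.

**Example.** Let $x=(r,y)\in\mathbb R^2$, $s=t-1$ and $\bar x\equiv0$. Let $f$ be the projection onto the triangle with vertices $0$ and $(1,\pm\frac34)$. With $q,b,\sigma,W$ as in Step 2 of Section 3, take the two constraints
$$h_\pm=\pm(y-W(s,r))-r-b(s).$$
The tightened sets are the preimages under $\Psi_s$ of translates of the cone $K$, both defined in that step. Steps 2 and 4 therefore give (a) and (b) again. This $h$ is Lipschitz, it is differentiable everywhere because $|W|\le Cs^2$, and $\det\partial_xh\equiv2$. Thus the gap does not require a degenerate Jacobian.

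Now replace $W$ by $\frac32p\,q(r/p)\sin(\sigma s/p)$, with $p>0$ constant and $\sigma$ small. Then $h$ is smooth, and the same verification gives (H-1)–(H-7) uniformly in $p$. For $\epsilon=(\varepsilon,\varepsilon)$, we have $r\ge\varepsilon$ at $s=0$. If $r_1\le r_2\le2p$ are the values of $r$ at consecutive extrema of the sine in $s\ge0$, then
$$\tfrac12(r_1+r_2)\le|y_2-y_1|\le\tfrac34(r_2-r_1),$$
so $r_2\ge5r_1$. Hence $|x(T)|\ge\min(2p,5^{\sigma/(\pi p)-2}\varepsilon)$. For $p=\sigma/(\pi\log_5(1/\varepsilon))$, this bound has order $1/\log(1/\varepsilon)$. Even for smooth nondegenerate constraints, no Hölder estimate in $\varepsilon$ can depend only on the data in (H-1)–(H-7).

## 3. Proof of Theorem 1

**Step 1: coordinates.** Let $F$ be the range of $f$, let $v_0=f(\bar u)$ have maximal norm in $F$, and put $\bar x(t)=tv_0$. The linear form $\ell=-\langle v_0,\cdot\rangle$ satisfies $\ell(v-v_0)>0$ on $F\setminus\{v_0\}$. Choose $v_\pm\in F$ with $v_\pm-v_0$ linearly independent, and rescale $\ell$ so that $c_\pm:=\ell(v_\pm-v_0)\ge1$. There is a linear isomorphism $L$, with first component $\ell$, such that $L(v_\pm-v_0)=c_\pm(1,\pm\frac34e_1)$.

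We use the time $s=t-1\in[-1,1]$ and replace $x$ by $L(x-tv_0)$. We shall verify (H-1), (H-2) and (H-4) for all $x\in\mathbb R^N$, so this change only affects their constants. Now $x=(r,y)\in\mathbb R\times\mathbb R^{N-1}$, $\bar x\equiv0$, and
$$0\in F,\qquad v_\pm=c_\pm(1,\pm\tfrac34e_1)\in F,\qquad v_r>0\ \text{ for }v\in F\setminus\{0\},\tag{3}$$
where $v_r$ is the first component of $v$. Hypotheses (H-3) and (H-5)–(H-7) hold because $f$ is bounded and depends only on $u$.

**Step 2: the moving cone.** We first pass to a smaller class. Since $\sum1/(n\mu_n)<\infty$, we have $\mu_n\to\infty$. Dominated convergence gives integers $n_k$ with $\sum_n1/(n\mu_{\max(n,n_k)})\le2^{-k}$. Set
$$1/\tilde\mu_n:=\sum_{k\ge1}1/\mu_{\max(n,n_k)}.$$
Then $\tilde\mu_n\ge1$ is nondecreasing, $\sum1/(n\tilde\mu_n)\le1$, and $\tilde\mu_n/\mu_n\to0$. So the associated class $\mathcal C\{\tilde m\}$ is non-quasianalytic, and
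$$\sup_n C^n\tilde m_n/m_n<\infty\quad\text{for every }C>0.\tag{4}$$

This class contains an even nonnegative bump of integral one supported in $[-1,1]$. Translating it and integrating twice gives $\chi\in\mathcal C\{\tilde m\}$, zero on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Next, convolve the bump with the odd piecewise linear function that has slope $1$ on $[0,3]$, slope $-\frac1{10}$ on $[3,33]$, and vanishes beyond. The result is a compactly supported $q\in\mathcal C\{\tilde m\}$ with
$$q(\rho)=\rho\ \text{ for }|\rho|\le2,\qquad-\tfrac1{10}\le q'\le1.$$

For $\sigma>0$, put $b(s):=\sigma\chi(-s)$, $p(s):=\sigma s^2$, and
$$W(s,r):=\tfrac32\,p(s)\,q\big(r/p(s)\big)\sin(1/s)\ \text{ for }s>0,\qquad W(s,r):=0\ \text{ for }s\le0.$$
The function $W$ is continuous. It is of class $\mathcal C\{\tilde m\}$ off $(0,0)$, since it vanishes near each $(0,r)$ with $r\ne0$. For $s>0$ and $\rho=r/p(s)$,
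$$\partial_rW=\tfrac32q'(\rho)\sin\tfrac1s,\qquad\partial_sW=\tfrac32\sigma\big[2s(q(\rho)-\rho q'(\rho))\sin\tfrac1s-q(\rho)\cos\tfrac1s\big].$$
Fix $\sigma$ so small that $b$ and all the $W(\cdot,r)$ are $\frac1{100}$-Lipschitz on $[-1,1]$. Define
$$\Psi_s(r,y):=(r+b(s),\,y-W(s,r)e_1),\qquad K:=\{(r,y)\mid r\ge|y|\}.$$
Both $\Psi_s$ and $\Psi_s^{-1}$ are $\frac52$-Lipschitz. As functions of $s\in[-1,1]$, $\Psi_s(x)$ is $\frac1{50}$-Lipschitz and $\Psi_s^{-1}(x)$ is $\frac1{25}$-Lipschitz.

**Claim 4.** *Let $S+K\subset S$ and $-1\le s\le s+\delta\le1$. Take $v=v_-$ if $s>0$ and $\sin(1/s)<0$, and $v=v_+$ otherwise. Then*
$$\Psi_s^{-1}(S)+\delta\big(v+\tfrac1{100}B\big)\subset\Psi_{s+\delta}^{-1}(S).$$

*Proof.* For the chosen sign, $\pm\partial_rW(s,\cdot)$ takes values in $[-\frac3{20},\frac32]$, so $|\pm\frac34-\partial_rW|\le\frac9{10}$. For every $x$, it follows that
$$\Psi_s(x+\delta v)-\Psi_s(x)=c_\pm\delta\,(1,\vartheta e_1)\quad\text{with }|\vartheta|\le\tfrac9{10}.$$
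The ball of radius $\delta/20$ about this vector lies in $K$. If $|e|\le\frac1{100}$, then
$$|\Psi_{s+\delta}(x+\delta v+\delta e)-\Psi_s(x+\delta v)|\le\delta\big(\tfrac1{40}+\tfrac1{50}\big)<\delta/20.$$
Hence $\Psi_{s+\delta}(x+\delta v+\delta e)\in\Psi_s(x)+K$. $\square$

**Step 3: the function $h$.** Let $\Omega:=\{(s,x)\in\mathbb R^{1+N}\mid\Psi_s(x)\in\operatorname{Int}K\}$. This open set does not meet $\{s=r=0\}$. Define a continuous function by
$$Q:=(r+b)^2-|y-We_1|^2\ \text{ on }\Omega,\qquad Q:=0\ \text{ elsewhere}.$$
Each $H_j:=\chi(Q-1/j)$ belongs to $\mathcal C\{\tilde m\}$, because it vanishes near every point outside $\Omega$. Write the open set $\{\Psi_s(x)\notin K\}$ as a countable union of open balls with centers $o_j$ and radii $R_j$, and let $\tilde H_j:=\chi(R_j^2-|\cdot-o_j|^2)$.

By (4), we can choose $\nu_j>0$ so small that $\nu_j\chi(j)\le2^{-j}$ and, for all $n$, the derivatives of order $n$ of $\nu_j(\tilde H_j-H_j)$ are bounded by $2^{-j}n!\,m_n$ on $jB$. Then
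$$h:=\sum_{j\ge1}\nu_j(\tilde H_j-H_j)\in\mathcal C\{m\}.$$
It is positive where $\Psi_s(x)\notin K$. Elsewhere it equals $-\phi(Q)$, where $\phi:=\sum\nu_j\chi(\cdot-1/j)$ is continuous and strictly increasing on $\mathbb R_+$, with $\phi(0)=0$. For $\epsilon=\phi(a^2)$ with $a\ge0$, we obtain
$$A_{\epsilon,s}=\Psi_s^{-1}(K_a),\qquad K_a:=\{r\ge\sqrt{a^2+|y|^2}\}.$$

Since $K+(a,0)\subset K_a$, each point of $A_{0,s}$ is within $5a/2$ of $A_{\epsilon,s}$. This proves (H-1). The boundary $\Psi_s^{-1}(\partial K_a)$ is $\frac1{25}$-Lipschitz in $s$ for the Hausdorff distance, which proves (H-2). Since $K_a+K\subset K_a$, Claim 4 proves (H-4).

As $\Psi_s(0)=(b(s),0)$, the trajectory $\bar x$ is $A_0$-feasible and starts in $\Omega$. For $a\le b(-1)$, Claim 4 at $s=-1$ shows that the constant velocity $v_+$ gives an $A_\epsilon$-feasible trajectory. This proves (a).

**Step 4: the gap.** By (3) and compactness, there is $C_0>0$ such that
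$$|v|\le\frac{\sigma}{4\pi}+C_0v_r\quad\text{for all }v\in F.\tag{5}$$
Put $s_n:=1/((n+\frac12)\pi)$ and $p_n:=p(s_n)$. Then $s_n-s_{n+1}\le\pi p_n/\sigma$ and $p_{n+1}/p_n\to1$. Fix $n_0$ such that, for $n\ge n_0$,
$$p_n\le2p_{n+1},\qquad C_0(p_n-p_{n+1})<p_n/4.$$

Let $x=(r,y)$ be $A_\epsilon$-feasible with $\epsilon>0$. Its component $r$ is nondecreasing by (3), and $r(0)>0$ because $\Psi_0$ is the identity. We claim that
$$r(s_{n+1})\ge p_{n+1}\ \Longrightarrow\ r(s_n)\ge p_n\qquad(n\ge n_0).\tag{6}$$
Otherwise $p_{n+1}\le r(s_{n+1})\le r(s_n)<p_n$. For $k\in\{n,n+1\}$ we then have $r(s_k)\le2p_k$, so $W(s_k,r(s_k))=\frac32(-1)^kr(s_k)$. The constraint $|y-We_1|\le r$ yields
$$(-1)^ky_1(s_k)\ge r(s_k)/2\ge p_{n+1}/2.$$
Therefore $|x(s_n)-x(s_{n+1})|\ge p_{n+1}\ge p_n/2$. But integrating (5) gives
$$|x(s_n)-x(s_{n+1})|\le p_n/4+C_0(p_n-p_{n+1})<p_n/2.$$
This contradiction proves (6).

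For all large $n$ we have $r(s_n)\ge r(0)\ge p_n$. Descending induction gives $r(1)\ge r(s_{n_0})\ge p_{n_0}$, a bound independent of $\epsilon$ and $x$. In the original coordinates, this reads $|x(T)-\bar x(T)|\ge c_1>0$.

Finally, since $f$ is bounded and continuous, $|f(u)-f(\bar u)|\le c_1/4+C_1|u-\bar u|$ for some $C_1$. Integration over $[0,2]$ gives $c_1/2\le\sqrt2\,C_1\|u-\bar u\|_{L^2}$. This proves (b). $\blacksquare$

## 4. Proof of Theorem 2

Let $\Omega_t:=\{x\mid h(t,x)<0\}$. By (H-1), $\bar x(t)\in\overline{\Omega_t}$ for all $t$. Call a time $\tau$ *attained* if $\bar x|_{[0,\tau]}$ is a uniform limit of trajectories from $\bar x(0)$ with $x(t)\in\Omega_t$ on $[0,\tau]$. Under (H-7), we also require their controls to converge to $\bar u$ in $L^2(0,\tau)$.

The time $0$ is attained. It suffices to show that $T$ is attained, since by compactness a trajectory with $h(t,x(t))<0$ on $[0,T]$ stays in $\operatorname{Int}A_{\epsilon,t}$ for some $\epsilon>0$.

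**Step 1: localization.** We may assume that the compact set $Z:=\{t\mid\bar x(t)\notin\Omega_t\}$ is nonempty. It does not contain $0$. Under (H-7), we use its $\gamma$ and take $\beta_u=T^\alpha k_u$. Note that $\bar x'\in L^2$ by (H-3).

Put $r_0:=\min(1,\xi,\eta)/4$. Choose $0<\Delta<\min(\Delta_0,\xi,\min Z)$ such that $\omega\le r_0$ on $[0,\Delta]$ and $(M_v+\xi)\Delta\le r_0/4$. Decrease $\Delta$ so that, on every interval $I$ of length at most $\Delta$, the oscillation of $\bar x$ is at most $r_0/2$ and
$$e^{3\|k_f\|_{L^1(I)}}\Big[2\|\gamma\|_{L^1(I)}+3(2M_v+1)\|k_f\|_{L^1(I)}+6\|k_f\|_{L^2(I)}\|\bar x'\|_{L^2(I)}\Big]\le\frac\xi4.\tag{7}$$
By (H-3), we may also require that trajectories starting in $(\varrho+\frac12)B$ remain in $(\varrho+1)B$ for a time $\Delta$ whenever
$$\|u\|_{L^2}\le\sqrt T(\|\bar u\|_\infty+2M_u)+2\|\beta_u\|_{L^2}.$$
This covers all controls in Step 3, so (H-5) and (H-6) apply there.

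Partition $[0,T]$ into compact intervals $J$ of length at most $\Delta/2$. We show that $\max J$ is attained if $\min J$ is. If $J\cap Z=\emptyset$, extend the trajectories with the control $\bar u$ and apply Gronwall's lemma. Otherwise fix $t_*\in J\cap Z$, and set
$$x_*:=\bar x(t_*),\qquad t_-:=\min J-\Delta/2>0,\qquad I:=[t_-,\max J].$$

**Step 2: inward velocities.** For $t\in I$, let $V(t)$ be the set of $v\in M_vB$ such that
$$y+(t'-t)(v+e)\in\Omega_{t'}\quad\text{whenever }t<t'\in I,\ y\in\Omega_t,\ |y-x_*|<\xi/2,\ |e|<\xi.$$
The graph of $V$ is Borel, since its complement in $I\times M_vB$ is the projection of a $\sigma$-compact set.

**Claim 5.** *If $t\in I$, $x\in\overline{\Omega_t}$ and $|x-x_*|\le r_0$, then $f(t,x,u)\in V(t)$ for some $u\in M_uB$.*

*Proof.* Take positive $\epsilon_k\downarrow0$ and, for large $k$, points $x_k\in A_{\epsilon_k,t}$ tending to $x$. Since $x_*\notin A_{\epsilon_k,t_*}$, (H-1) gives $d_{\partial A_{\epsilon_k,t_*}}(x_*)\to0$. Applying (H-2) at the point $\bar x(\min(t,t_*))$ gives $d_{\partial A_{\epsilon_k,t}}(x_*)\le2r_0+o(1)$. Hence $d_{\partial A_{\epsilon_k,t}}(x_k)<\eta$ for large $k$, and (H-4) supplies $u_k$ and $v_k=f(t,x_k,u_k)$.

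Along a subsequence, $u_k\to u$ and $v_k\to v=f(t,x,u)$. Fix $t',y,e$ as in the definition of $V(t)$. For large $k$, we have $y\in(x_k+\xi B)\cap A_{\epsilon_k,t}$ and $v+e\in v_k+\xi B$. So $y+(t'-t)(v+e)\in A_{\epsilon_k,t'}\subset\Omega_{t'}$. $\square$

**Claim 6.** *Let $s<t$ in $I$, and let $v:[s,t]\to M_vB$ be measurable with $d_{V(\tau)}(v(\tau))\le\xi/4$ a.e. If $y\in\overline{\Omega_s}$ and $|y-x_*|\le r_0$, then*
$$y+\int_s^tv+(t-s)\frac\xi2B\subset\Omega_t.$$

*Proof.* Change $v$ on a null set so that the distance bound holds everywhere. Some left Riemann sums of $v$ are arbitrarily close to $\int_s^tv$. Indeed, their error, averaged over the shifts of a grid of mesh $\delta$, is at most
$$2M_v\delta+\sup_{0\le\delta'\le\delta}\|v-v(\cdot-\delta')\|_{L^1(s+\delta,t)},$$
which tends to $0$ with $\delta$.

Any point of the stated ball can therefore be written as
$$y'+\sum_j(s_{j+1}-s_j)(v(s_j)+e),$$
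where $(s_j)$ is a partition of $[s,t]$, $y'\in\Omega_s$ is close to $y$, and $|e|<3\xi/4$. Each $v(s_j)+e$ is at distance less than $\xi$ from $V(s_j)$. The partial sums are at distance less than $2r_0\le\xi/2$ from $x_*$. By induction they belong to the successive sets $\Omega_{s_j}$. $\square$

We use the von Neumann–Aumann theorem: a set-valued map with nonempty values and Lebesgue–Borel measurable graph has a measurable selection (Castaing and Valadier, 1977). With Claim 5, it gives a measurable $\bar w:I\to M_uB$ such that $\bar v(t):=f(t,\bar x(t),\bar w(t))\in V(t)$.

In each case below we cut $J$ into finitely many pieces $[t_0,t_1]$, and prove that $t_1$ is attained if $t_0$ is. Take an approximating sequence $x$ on $[0,t_0]$, omitting its index. Choose delays $\delta>0$ with
$$\delta\to0,\qquad|x(t_0)-\bar x(t_0)|=o(\delta).$$
All statements below hold far enough along this sequence.

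**Step 3: cases (i) and (ii).** In case (ii), take $[t_0,t_1]=J$ and $\kappa:=1$. In case (i), put $\kappa:=0$ and cover $M_vB$ by finitely many balls $D_j$ of diameter $\xi/4$. The sets $\{t\in J\mid V(t)\cap D_j\ne\emptyset\}$ are definable, so they have finitely many boundary points. Cut $J$ at these points. On each piece,
$$V(t)\subset V(t')+\tfrac\xi4B\quad\text{for all }t,t'\in(t_0,t_1).\tag{8}$$

*The inward push.* Pick $v_0\in V(t_0)$. Put $z(t):=x(t_0)+(t-t_0)v_0\in\Omega_t$ on $[t_0,t_0+\delta]$, and $z:=\bar x$ afterwards. By Claim 5, there is a measurable $w:[t_0,t_1]\to M_uB$, equal to $\bar w$ after $t_0+\delta$, such that
$$v(t):=f(t,z(t),w(t))\in V(t).$$
Extend $x$ to $[t_0,t_0+\delta]$ with the control $w$. Since $|x(t_0)+\int_{t_0}^tv-z(t)|\le2M_v(t-t_0)$, Gronwall's lemma gives
$$\Big|x(t)-x(t_0)-\int_{t_0}^tv\Big|\le2M_v(t-t_0)\,e^{\|k_f\|_{L^1}}\int_{t_0}^{t_0+\delta}k_f=o(1)\,(t-t_0).\tag{9}$$
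By Claim 6, $x(t)\in\Omega_t$ on this interval.

*The target curve.* For $t\in[t_0+\delta,t_1]$, define
$$y(t):=\bar x(t-\delta)+(1-\kappa)\int_{t_0}^{t_0+\delta}v+\kappa\int_{t-\delta}^tv.$$
Apply Claim 6 on $[t-\delta,t]$. If $\kappa=1$, use $v$ itself. If $\kappa=0$, use the time translate of $v|_{[t_0,t_0+\delta]}$, which (8) allows. In both cases,
$$y(t)+\tfrac12\xi\delta B\subset\Omega_t.\tag{10}$$
Moreover $|x(t_0+\delta)-y(t_0+\delta)|=o(\delta)$ by (9).

*Tracking the target.* Set
$$G(t,x):=f(t-\delta,x,\bar u(t-\delta))+\kappa\big[f(t,x,w(t))-f(t-\delta,x,w(t-\delta))\big].$$
On $(1+\varrho)B$, this map is Lipschitz in $x$ with constant $k_f(t)+2k_f(t-\delta)$. The derivative $y'(t)$ is given by the same three terms, evaluated at $\bar x(t-\delta)$, $z(t)$ and $z(t-\delta)$ respectively. Each of these points is within
$$(2M_v+1)\delta+\int_{[t-2\delta,t]\cap I}|\bar x'|$$
of $y(t)$. As a function of $t$, the last integral has $L^2$ norm at most $2\delta\|\bar x'\|_{L^2(I)}$. Hence
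$$\int_{t_0+\delta}^{t_1}|y'-G(t,y)|\le\delta\Big[3(2M_v+1)\|k_f\|_{L^1(I)}+6\|k_f\|_{L^2(I)}\|\bar x'\|_{L^2(I)}\Big].\tag{11}$$

Let $\beta:=\delta^\alpha k_u$ under (H-7), and $\beta:=\beta_u$ otherwise. Put
$$\hat u(t):=\bar u(t-\delta)+\kappa\big(w(t)-w(t-\delta)\big).$$
Given $t$ and $|x|\le1+\varrho$, apply (H-5), or (H-7) when available, to $\bar u(t-\delta)$ and $w(t-\delta)$. This gives controls $u_1,u_2$ at time $t$. Since $f$ is affine in $u$ when $\kappa=1$, the control $u:=u_1+\kappa(w(t)-u_2)$ satisfies
$$|u-\hat u(t)|\le2\beta(t-\delta),\qquad|f(t,x,u)-G(t,x)|\le2\int_{t-\delta}^t\gamma.\tag{12}$$

Cut $[t_0+\delta,t_1]$ into small cells. On each cell in turn, select $u(t)$ measurably in (12), with the state frozen at its value at the left endpoint, and take a Carathéodory solution of (1). For fixed $\delta$, these controls are dominated by one $L^2$ function, so the trajectories are equicontinuous by (H-3). Each $f(t,\cdot,\cdot)$ is uniformly continuous on compact sets. By dominated convergence, the integrated error due to freezing tends to zero with the mesh. A fine mesh therefore gives
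$$\int_{t_0+\delta}^{t_1}|x'-G(t,x)|\le2\delta\|\gamma\|_{L^1(I)}+\delta^2.\tag{13}$$

Gronwall's lemma, with (7), (11) and (13), yields $|x-y|\le\xi\delta/4+o(\delta)$. By (10), $x(t)\in\Omega_t$ up to $t_1$. Also $x\to\bar x$ uniformly. Under (H-7), we have $\|u-\hat u\|_{L^2}\le2\delta^\alpha\|k_u\|_{L^2}$. The bounded control $w$ equals the fixed function $\bar w$ outside an interval of length $\delta$, so continuity of translations gives $u\to\bar u$ in $L^2(t_0,t_1)$. Thus $t_1$ is attained.

**Step 4: case (iii).** Let the range $F$ lie in $v_0+\mathbb Re$, with $|e|=1$. All curves below lie on the moving line $\bar x(0)+tv_0+\mathbb Re$. We identify this line with $\mathbb R$, and $\Omega_t$ with its trace on it. Put
$$g(t):=\bar x(t_-)+\int_{t_-}^t\bar v,\qquad r_1:=\xi\Delta/4.$$
By Claim 6, $E_t:=[g(t)-r_1,g(t)+r_1]\subset\Omega_t$ for $t\in J$. Cut $J$ into pieces on which $\bar x-g$ has oscillation at most $r_1$. Reversing $e$ if necessary, we may assume that $\bar x\le g+r_1/2$ on the piece $[t_0,t_1]$.

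Extend $x$ by a fixed control of velocity $\max F$ on $[t_0,t_0+\delta]$, and by $\bar u(\cdot-\delta)$ afterwards. Then $u\to\bar u$ in $L^2(t_0,t_1)$ and $x\to\bar x$ uniformly, so $x(t)\le\max E_t$. For fixed $t\in(t_0,t_1]$, consider the path
$$s\in[t_-,t_0]\ \longmapsto\ x(s)+\int_s^t\bar v\qquad\text{if }t\le t_0+\delta,$$
$$s\in[t_-,t-\delta]\ \longmapsto\ \bar x(s)+\int_s^t\bar v+x(t_0)-\bar x(t_0)\qquad\text{otherwise}.$$
By Claim 6, it lies in $\Omega_t$. It starts in $E_t$, and it ends at or below $x(t)$ because $\bar v\le\max F$. Its union with $E_t$ is therefore an interval containing $x(t)$. Hence $x(t)\in\Omega_t$, and $t_1$ is attained.

After finitely many pieces, $T$ is attained in all three cases. $\blacksquare$
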